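# Equilibrium Price with Logarithmic Utility Functions in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact computation of equilibrium prices under logarithmic utility functions. For the Fisher model, Chen, Deng, Sun and Yao gave a polynomial time algorithm when the number of buyers or of goods is constant. We give a strongly polynomial algorithm for any $n$ buyers and $m$ goods, using $O(n^2m^2(n+m)^3\log^2(n+m))$ arithmetic operations. We also obtain a strongly polynomial algorithm for strongly connected exchange markets whose utilities are additively separable, continuously differentiable, and made of increasing linear pieces and logarithmic pieces $a\ln(x+\epsilon)$ with $a>0$, $\epsilon\ge0$.

## 1 Introduction

A price vector is an equilibrium if every good is sold out when each buyer takes a best bundle that she can afford. In the Fisher model the buyers bring money. In the more general exchange model of Arrow and Debreu they bring goods, and their incomes depend on the prices.

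Chen, Deng, Sun and Yao [3] studied the Fisher model with the logarithmic utility functions
$$u_i(x_i)=\sum_{j=1}^m a_{ij}\ln(x_{ij}/\epsilon_{ij}+1),\qquad a_{ij},\epsilon_{ij}>0. \tag{1}$$
They found a duality between the prices and certain "bias factors" of the buyers. From it they derived an exact algorithm that is polynomial when $n$ or $m$ is constant. Huang [12] later gave a finite algorithm for general $n$ and $m$.

The utilities (1) satisfy weak gross substitutability. Under mild assumptions, equilibria of such markets can be approximated in time polynomial in the input length and the number of bits of accuracy. This was shown by Codenotti, Pemmaraju and Varadarajan [5] with the ellipsoid method, and by Bei, Garg and Hoefer [1] with ascending prices. Chen, Ye and Zhang [2] gave convex programs for several classes of non-homogeneous utilities. The operation counts of these methods grow with the bit length of the data.

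An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input numbers, and all intermediate numbers have polynomial size. Such algorithms are known for Cobb–Douglas exchange markets (Eaves [7]), linear Fisher markets (Orlin [13]), spending constraint Fisher markets (Végh [14]), linear exchange markets (Garg and Végh [10]) and Arctic auctions [9]. None of these classes contains (1). Strongly polynomial linear programming has also been announced recently (see [15]). We do not use it, and the equilibrium conditions for (1) form a complementarity problem to which it does not directly apply.

In this paper we give what is, to our knowledge, the first strongly polynomial algorithm for (1). It also solves strongly connected exchange markets with separable, continuously differentiable utilities made of logarithmic pieces with nonnegative shifts. A perturbation argument then admits linear pieces, so logarithmic, Cobb–Douglas and linear buyers may trade in one market.

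The closest earlier work is [10], and we follow its outline. One approximates a linear relaxation by inequalities in two variables, improves the resulting prices by a polynomial factor, and learns one fact about the equilibrium. In a linear market each learned edge fixes a ratio between prices. Under (1) it fixes no ratio, and the amount bought varies continuously with the prices. We therefore work with networks of piecewise linear flow laws and remove their breakpoints one at a time. The relaxation is obtained from stationary distributions of Markov chains, and a rounding lemma keeps the numbers short. The improvement step adapts the surplus-gap method of Duan and Mehlhorn [6] and of [1].

Section 2 formulates the problem. Section 3 develops the flow relation between buyers and sellers. Section 4 contains the algorithm and the main theorems, and Section 5 concludes.

## 2 A Market Equilibrium Problem

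There is a set $A$ of $n$ buyers and a set $B$ of $m$ divisible goods. Buyer $i$ owns $\omega_{ij}\ge0$ units of good $j$, and $q_j=\sum_i\omega_{ij}$. Her utility is $u_i(x_i)=\sum_j u_{ij}(x_{ij})$. All data are rational. An *equilibrium* consists of prices $p>0$ and an allocation $x\geq0$ such that each $x_i$ maximizes $u_i$ subject to $p\cdot x_i\le p\cdot\omega_i$, and
$$p\cdot x_i=p\cdot\omega_i\quad(i\in A),\qquad \sum_i x_{ij}=q_j\quad(j\in B).$$

A Fisher market with budgets $e_i>0$ and supplies $q_j>0$ is the case $\omega_{ij}=q_je_i/\sum_ke_k$. Indeed, after scaling the prices so that $p\cdot q=\sum_ke_k$, buyer $i$ has income $e_i$.

**Definition 1.** The function $u_{ij}$ is *piecewise logarithmic* if it is identically zero, or if it satisfies the following conditions. Its derivative is continuous on $(0,\infty)$, and $(0,\infty)$ is divided into finitely many intervals, called *pieces*, on each of which
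$$u_{ij}'(x)=\frac{a}{x+\epsilon}\qquad\text{for some } a>0,\ \epsilon\ge0 .$$
The value $u_{ij}(0)$ is the limit at $0$, possibly $-\infty$. The input lists the pieces and their parameters.

One piece with $\epsilon>0$ gives (1). One piece with $\epsilon=0$ gives Cobb–Douglas preferences.

The *market graph* has an arc $i\to j$ if $u_{ij}\not\equiv0$ and an arc $j\to i$ if $\omega_{ij}>0$. We assume that the market is *strongly connected*, meaning that this graph is. A Fisher market with utilities (1) always satisfies this assumption.

For $\rho>0$, let $X_{ij}(\rho)$ be the maximizer of $\rho u_{ij}(x)-x$ over $x\ge0$. It is $0$ if $u_{ij}\equiv0$. Otherwise $1/u_{ij}'$ is continuous, strictly increasing, piecewise linear and unbounded. Hence $X_{ij}(\rho)=0$ for $\rho\le1/u'_{ij}(0+)$, and beyond that point $X_{ij}$ is the inverse of $1/u_{ij}'$. On the range of a piece with parameters $a,\epsilon$ it equals $a\rho-\epsilon$.

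As in [3], give buyer $i$ a bias factor $\lambda_i$, the inverse of her marginal utility of money. Her net payment for good $j$ is
$$\phi_{ij}(\lambda_i,p_j)=p_j\bigl(X_{ij}(\lambda_i/p_j)-\omega_{ij}\bigr). \tag{2}$$
This function is continuous and piecewise linear. Each of its pieces is either $-\omega_{ij}p_j$ or of the form $a\lambda_i-(\epsilon+\omega_{ij})p_j$. We extend it continuously to $\lambda_i,p_j\ge0$.

**Proposition 1.** *Let $(\lambda,p)\ge0$ be nonzero, with $\sum_j\phi_{ij}(\lambda_i,p_j)=0$ for all $i$ and $\sum_i\phi_{ij}(\lambda_i,p_j)=0$ for all $j$. Then $(\lambda,p)>0$, and $p$ together with $x_{ij}=X_{ij}(\lambda_i/p_j)$ is an equilibrium.*

*Proof.* Let $Z\subset A\cup B$ be the set of zero coordinates. By the equations, the net payment into $Z$ is zero.

A good $j\notin Z$ pays $\omega_{ij}p_j\geq 0$ to a buyer $i\in Z$. A buyer $i\notin Z$ pays $\phi_{ij}(\lambda_i,0)\ge0$ to a good $j\in Z$, and this amount is positive if $u_{ij}\not\equiv0$. All these payments must vanish, so no arc of the market graph enters $Z$. Hence $Z$ is empty.

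The equations now say that all incomes are spent and all goods are sold. If $x_i'$ is affordable, then $p\cdot x_i'\le p\cdot x_i$, and the definition of $X_{ij}$ gives
$$\lambda_iu_i(x_i')-p\cdot x_i'\le\lambda_iu_i(x_i)-p\cdot x_i .$$
Therefore $u_i(x_i')\le u_i(x_i)$. □

## 3 Flow Relation Between Buyers and Sellers

Associate a seller with each good. In Proposition 1, buyers and sellers play the same role: each holds one number and must balance its payments. We keep only this structure.

**Definition 2.** A *network* is a simple graph with $N\ge2$ nodes and $M$ edges. Each edge $vw$ has a continuous *law* $\phi_{vw}:\mathbb R_{\ge0}^2\to\mathbb R$ with *breakpoints* $0<\theta_1<\dots<\theta_k$, where $k\ge0$ depends on the edge. With $\theta_0=0$ and $\theta_{k+1}=\infty$, we require
$$\phi_{vw}(s,t)=a_ls-b_lt\quad\text{for }\theta_l\le s/t\le\theta_{l+1},\qquad\text{where } a_l,b_l\ge0 .$$
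The law in the opposite direction is $\phi_{wv}(t,s)=-\phi_{vw}(s,t)$, which has the same form.

Every law is positively homogeneous, nondecreasing in its first argument and nonincreasing in its second. For a vector $y\ge0$ indexed by the nodes, write $\phi_{vw}(y)=\phi_{vw}(y_v,y_w)$. Define the *excess* of a node and the *imbalance* of $y$ by
$$F_v(y)=\sum_w\phi_{vw}(y),\qquad \Delta(y)=\sum_vF_v(y)^+=\tfrac12\|F(y)\|_1 ,$$
where the last equality holds because the excesses sum to zero. A *solution* is a nonzero $y\ge0$ with $F(y)=0$. By Proposition 1, it suffices to find a solution of the network with laws (2).

We use two simple facts. The net flow leaving a set $S$ is $\sum_{v\in S}F_v(y)$, so its absolute value is at most $\Delta(y)$. Changing the flow on one edge by some amount changes $\Delta$ by at most that amount.

**Lemma 1.** *Let $y,y'\ge0$, and let $vw$ be an edge with $y_v\ge y'_v$ and $y_w\le y'_w$. Then*
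$$0\le\phi_{vw}(y)-\phi_{vw}(y')\le\Delta(y)+\Delta(y').$$
*In particular, $|\phi_{vw}(y)-\phi_{vw}(y')|\le\Delta(y)+\Delta(y')$ whenever $y$ and $y'$ agree at one end of the edge.*

*Proof.* Let $S$ consist of $v$ and all nodes at which $y$ exceeds $y'$. Then $w\notin S$, and we have $y\ge y'$ on $S$ and $y\le y'$ outside $S$. So on every edge leaving $S$, the flow at $y$ is at least the flow at $y'$. These nonnegative differences sum to at most $\Delta(y)+\Delta(y')$. The last statement follows by exchanging $y$ and $y'$ if necessary. □

For a breakpoint $\theta$ of an oriented edge $vw$, put
$$d_\theta(y)=\phi_{vw}(y_v,y_w)-\phi_{vw}(\theta y_w,y_w).$$
The next lemma is the analogue of the revealed-edge lemma of [10].

**Lemma 2.** *Let $y>0$ and $|d_\theta(y)|>\Delta(y)$. Delete the pieces of $\phi_{vw}$ on the side of $\theta$ that does not contain $y_v/y_w$, and extend the remaining piece adjacent to $\theta$ over that side. The new network has fewer breakpoints and the same solutions.*

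*Proof.* Both networks have the same flows at $y$ and the same value $\phi_{vw}(\theta y_w,y_w)$. So they have the same $\Delta(y)$ and $d_\theta(y)$. Let $y^*$ be a solution of either network. It suffices to show that $y^*$ lies in the closed region where the two laws agree. We argue in the network that $y^*$ solves.

Suppose $d_\theta(y)>\Delta(y)$, so that $y_v>\theta y_w$. If $y^*_v<\theta y^*_w$, scale $y^*$ so that $y^*_w=y_w$. Then $y_v^*<\theta y_w<y_v$, and Lemma 1 gives the contradiction
$$\Delta(y)\ge\phi_{vw}(y)-\phi_{vw}(y^*)\ge d_\theta(y).$$

Suppose $d_\theta(y)<-\Delta(y)$, so that $y_v<\theta y_w$. If $y^*_v>\theta y^*_w$, scale $y^*$ so that $y^*_v=\theta y_w$. Then $y^*_v>y_v$ and $y^*_w<y_w$, and Lemma 1 gives the contradiction
$$\Delta(y)\ge\phi_{vw}(y^*)-\phi_{vw}(y)\ge-d_\theta(y).$$
□

We now describe, by linear inequalities, the vectors that are nearly balanced and close to every breakpoint.

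For an edge with breakpoints, let $h_l=\phi_{vw}(\theta_l,1)$, so that $h_1\le\dots\le h_k$. Orient the edge so that $h_1\le0$. This is possible because if $h_1>0$, reversing the edge makes all these values negative. With these orientations, define
$$\mu(y)=\max\bigl\{\Delta(y),\ \max_\theta|d_\theta(y)|\bigr\},$$
where $\theta$ runs over all breakpoints of all edges. If there are none, $\mu=\Delta$.

Replace the law of each edge with breakpoints by $\psi_{vw}(y)=h_1y_w$, and let $\psi_{vw}=\phi_{vw}$ on the other edges. Since $h_1\le0$, every new law has the form
$$\psi_{vw}(y)=r_{vw}y_v-r_{wv}y_w,\qquad r_{vw},r_{wv}\ge0 .$$
The *rate graph* has an arc $(v,w)$ whenever $r_{vw}>0$. Call an edge *inner* if its ends lie in the same strong component of the rate graph, and *outer* otherwise.

Each strong component is an irreducible continuous-time Markov chain. Their stationary distributions form a vector $\pi>0$ that has zero excess in the network of inner edges with laws $\psi$. Gaussian elimination finds $\pi$ in $O(N^3)$ operations on numbers of polynomial size [8].

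Let $\sigma(y)$ be the maximum of $0$ and the following linear forms, of which there are at most $7M$:

- **(a)** $a_0(\theta_1y_w-y_v)$, $\ a_k(y_v-\theta_ky_w)$ and $(h_k-h_1)y_w$, for each edge $vw$ with breakpoints;
- **(b)** $r_{vw}y_v$, for each arc $(v,w)$ of the rate graph on an outer edge;
- **(c)** $\pm r_{vw}\pi_v(y_v/\pi_v-y_w/\pi_w)$, for each arc $(v,w)$ of the rate graph on an inner edge.

**Lemma 3.** *For all $y\ge0$ we have $\Delta(y)\le3M\sigma(y)$ and $\sigma(y)\le(M+1)^2\mu(y)$.*

*Proof.* Let $\Delta^\psi$ be the imbalance of $y$ under the laws $\psi$, and let $\Delta^{\rm in}$ be the same quantity when only the inner edges are kept. Put $z_v=y_v/\pi_v$.

Consider an edge with breakpoints. The difference $\phi_{vw}(y)-\psi_{vw}(y)=d_{\theta_1}(y)$ behaves as follows:

- if $y_v\le\theta_1y_w$, it is minus the first form in (a);
- if $\theta_1y_w\le y_v\le\theta_ky_w$, it lies between $0$ and the third form;
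- if $y_v\ge\theta_ky_w$, it is the sum of the second and third forms.

So its absolute value is at most $2\sigma(y)$.

An outer edge carries at most one arc, so its $\psi$-flow is at most $\sigma(y)$ in absolute value. By stationarity of $\pi$, the excess of $v$ over the inner edges is
$$\sum_w(r_{vw}y_v-r_{wv}y_w)=\sum_wr_{wv}\pi_w(z_v-z_w).$$
By (c), $\Delta^{\rm in}$ is at most $\sigma(y)$ times the number of inner edges. Adding these contributions gives $\Delta(y)\le3M\sigma(y)$.

For the second inequality, write $\mu=\mu(y)$. When the first form in (a) is positive, it equals $-d_{\theta_1}(y)$. When the second is positive, it equals $d_{\theta_k}(y)$. The third equals $d_{\theta_1}(y)-d_{\theta_k}(y)$. So all three are at most $2\mu$.

On every edge $|\phi_{vw}(y)-\psi_{vw}(y)|\le\mu$, and hence $\Delta^\psi\le(M+1)\mu$. For an arc $(v,w)$ as in (b), let $S$ be the set of nodes from which $v$ is reachable in the rate graph. No arc enters $S$, and $w\notin S$. Thus $r_{vw}y_v$ is at most the net $\psi$-flow leaving $S$, which is at most $(M+1)\mu$.

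Deleting the outer edges therefore gives $\Delta^{\rm in}\le(M+1)^2\mu$. Finally, each form in (c) equals
$$\pm\bigl(\psi_{vw}(y)-\psi_{vw}(z_w\pi)\bigr).$$
The vector $z_w\pi$ agrees with $y$ at $w$ and has zero excess over the inner edges. By Lemma 1, the form is at most $\Delta^{\rm in}$. □

## 4 Solution for Arbitrary Numbers of Buyers and Sellers

From now on the network is connected, it has $K$ breakpoints, and $L=M+K+1$. Each round of the algorithm finds an approximately greatest vector with $\sigma\le1$. It then reduces the imbalance while keeping one coordinate fixed, and this forces Lemma 2 to apply.

The inequalities $\sigma(y)\le1$ have two variables each, so they could be handled by known exact algorithms such as [11]. The following direct approximation is enough.

**Lemma 4.** *In $O(M^2N)$ operations on numbers of polynomial size, we can find one of the following:*

1. *a nonzero $y^*\ge0$ with $\sigma(y^*)=0$;*
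2. *a vector $y^0>0$ with $\sigma(y^0)\le N$, such that $y\le y^0$ for every $y\ge0$ with $\sigma(y)\le1$.*

*Proof.* Each form is $\alpha y_v-\beta y_w$ with $\alpha,\beta\ge0$, and we may discard those with $\alpha=0$. Represent the form by an arc $f=(v,w)$ with cost $c_f=1/\alpha$ and gain $\gamma_f=\beta/\alpha$. If $\beta=0$, use a loop at $v$ instead.

A walk $W$ with arcs $f_1,\dots,f_k$ has gain $\gamma(W)=\prod_l\gamma_{f_l}$ and *terms* $\gamma_{f_1}\cdots\gamma_{f_{l-1}}c_{f_l}$. Its cost $c(W)$ is the sum of the terms. If $\sigma(y)\le1$ and $W$ goes from $v$ to $w$, then
$$y_v\le c(W)+\gamma(W)y_w. \tag{3}$$

Call a closed walk *good* if it has at most $N$ arcs and none of its terms exceeds the first. Every simple cycle of gain less than $1$ has a good rotation. To see this, go round the cycle forever. The terms shrink with each lap, so a largest term occurs in the first lap, and we start at its arc.

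For each arc $f$, compute the least gain $g_f$ of a good closed walk starting with $f$. A smaller prefix gain is better both for the final gain and for the condition on later terms. So it suffices to keep the least admissible gain for each length and end node, which takes $O(MN)$ operations per arc. Put
$$\bar y_v=\min\{Nc_f/(1-g_f): f\text{ leaves }v,\ g_f<1\},$$
with $\min\emptyset=\infty$. By (3), $\sigma(y)\le1$ and $y\ge0$ imply $y\le\bar y$.

For a possibly empty walk $W$ ending at a node $w$ with $\bar y_w<\infty$, let
$$\operatorname{val}(W)=Nc(W)+\gamma(W)\bar y_w .$$
We claim that a walk with at least $N$ arcs can be replaced by a shorter one, with the same start and no larger value.

Write the walk as $W_1CW_2$ with $C$ a simple cycle, and let $Y=\operatorname{val}(W_2)$. If $Nc(C)+\gamma(C)Y\ge Y$, delete $C$. Otherwise $\gamma(C)<1$ and $Y>Y^\circ:=Nc(C)/(1-\gamma(C))$. Write $C=C_1C_2$, where $C_2$ is nonempty and $C_2C_1$ is good, and let $w'$ be the first node of $C_2$. Then
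$$\bar y_{w'}\le\frac{Nc(C_2C_1)}{1-\gamma(C)}=Nc(C_2)+\gamma(C_2)Y^\circ\le\operatorname{val}(C_2W_2).$$
So the shorter walk $W_1C_1$ is no worse. This proves the claim.

Hence $N$ rounds of the Bellman–Ford algorithm compute the least value $y^0_v$ of a walk from $v$, with $y^0_v=\infty$ if there is no such walk.

Suppose $y^0$ is finite. It is positive, and $y^0_v\le Nc_f+\gamma_fy^0_w$ for every arc $f=(v,w)$, so $\sigma(y^0)\le N$. By (3) and $y\le\bar y$, it dominates every $y\ge0$ with $\sigma(y)\le1$. This is outcome 2.

Otherwise let $Z=\{v:y^0_v=\infty\}$. No arc leaves $Z$, and all cycles in $Z$ have gain at least $1$. In particular, all arcs in $Z$ have positive gain. For $v\in Z$, let $y^*_v>0$ be the least gain of a possibly empty walk from $v$, again computed by Bellman–Ford. Let $y^*_v=0$ outside $Z$. Then $y^*_v\le\gamma_fy^*_w$ for every arc, which is outcome 1.

All numbers are formed along walks with $O(N)$ arcs, so they have polynomial size. □

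For the second part of a round, fix
$$\delta=\frac1{N(M+1)^2},\qquad D=3MN^2,\qquad J=8N^3\Bigl\lceil\log_2\frac{3MN}{\delta}\Bigr\rceil,\qquad\kappa=\frac{\delta}{4NJ}.$$
The numbers $1/\delta$, $D$, $J$ and $1/\kappa$ are polynomially bounded in $M$. We precompute the powers $2^{-s}$ for $0\le s\le J$.

The coefficients of the laws may be arbitrarily large, so rounding each coordinate separately could change the flows greatly. We round the flows instead, relative to a reference vector.

**Lemma 5.** *Suppose $y^0>0$, $\ 2^{-J}y^0\le y\le y^0$, and $\Delta(y^0),\Delta(y)\le D$. In $O(L\log L)$ operations we can find $\tilde y$ with*
$$y\le\tilde y\le y^0,\qquad\|F(\tilde y)-F(y)\|_1\le\kappa .$$
*The size of $\tilde y$ is bounded by a polynomial in the sizes of the network and of $y^0$, independently of the size of $y$.*

*Proof.* Let $\eta$ be the largest power of two not exceeding $\kappa/(4D)$, and let $z_v=y_v/y^0_v$. By binary search, find $s$ with $2^{-s}\le z_v<2^{1-s}$, and round $z_v$ up to a multiple $\hat z_v$ of $\eta2^{-s}$. The vector $\hat y_v=\hat z_vy^0_v$ satisfies
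$$y\le\hat y\le\min\{y^0,(1+\eta)y\}.$$

For each ordered pair $(v,w)$ of adjacent nodes and each $y'>0$, put
$$H_{vw}(y')=\frac{\phi_{vw}(y')}{y'_v}-\frac{\phi_{vw}(y^0)}{y^0_v}.$$
This is a continuous, nonincreasing, piecewise linear function of $y'_w/y'_v$. The vectors $y$ and $z_vy^0$ agree at $v$, so Lemma 1 gives
$$y_v|H_{vw}(y)|=|\phi_{vw}(y)-\phi_{vw}(z_vy^0)|\le2D .$$
Thus $\hat y_v|H_{vw}(y)|\le4D$. Binary search finds an integer $k_{vw}$ with $|k_{vw}|\le4D/\eta+1$ such that $y'=y$ satisfies
$$k_{vw}\eta\le\hat y_vH_{vw}(y')\le(k_{vw}+1)\eta. \tag{4}$$

Condition (4) confines $y'_w/y'_v$ to an interval. It therefore amounts to at most two inequalities, each bounding one of $y'_v,y'_w$ by a positive multiple $\gamma$ of the other. Each $\gamma$ is found by scanning the pieces of the law and solving one linear equation. Its size is polynomial in those of the network, $y^0$, $\hat z_v$ and $k_{vw}\eta$.

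Let $\tilde y$ be the greatest vector $y'\le\hat y$ that satisfies all these inequalities. This is a multiplicative shortest path problem, and $y$ is feasible for it. In the variables $y'_v/y_v$ all arc factors are at least $1$, so Dijkstra's algorithm solves it. We have $y\le\tilde y\le\hat y$. Each coordinate of $\tilde y$ is a coordinate of $\hat y$ times fewer than $N$ of the numbers $\gamma$, which gives the size bound.

Both $y$ and $\tilde y$ satisfy (4). Hence
$$\Bigl|\frac{F_v(\tilde y)}{\tilde y_v}-\frac{F_v(y)}{y_v}\Bigr|=\Bigl|\sum_w\bigl(H_{vw}(\tilde y)-H_{vw}(y)\bigr)\Bigr|\le\frac{\eta\deg v}{\hat y_v}.$$
Multiplying by $\tilde y_v$ gives $|F_v(\tilde y)-F_v(y)|\le\eta\deg v+\eta|F_v(y)|$. The sum over $v$ is at most $2\eta(M+D)\le\kappa$.

There are $O(M)$ binary searches, each over a range of polynomial length. With the scans and Dijkstra's algorithm, they take $O(L\log L)$ operations. □

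The next procedure moves flow across a gap in the sorted excesses, as in [1, 6]. We lower coordinates instead of raising them, so that before rounding every step decreases the potential.

**Lemma 6.** *Given $y^0>0$ with $\Delta(y^0)\le3MN$, we can find $y>0$ such that $\Delta(y)<(M+1)^{-2}$ and $y_v=y^0_v$ for some node $v$. This takes $O(LN^3\log^2L)$ operations, on numbers of size polynomial in the sizes of the network and of $y^0$.*

*Proof.* Start with $y=y^0$. While $R=\max_vF_v(y)$ is at least $\delta$, perform the following step.

1. Sort the numbers $F_v(y)^+$. They include $0$ and $R$, so there are consecutive values $\ell$ and $\ell+\Gamma$ with $\Gamma\ge R/N$. Let $T=\{v:F_v(y)\ge\ell+\Gamma\}$.
2. Multiply the coordinates in $T$ by a factor $t\in[1/2,1)$ that reduces the total excess of $T$ by exactly $\Gamma/2$.
3. Round the result by Lemma 5.

*The factor $t$ exists.* Let $y^t$ be the vector obtained with factor $t\le1$. It dominates $ty$ and agrees with $ty$ on $T$. It is dominated by $y$ and agrees with $y$ outside $T$. Therefore
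$$F_v(y^t)\le tF_v(y)\le F_v(y)\quad(v\in T),\qquad F_v(y^t)\ge F_v(y)\quad(v\notin T). \tag{5}$$
The total excess $g(t)$ of $T$ is continuous and nondecreasing in $t$, and $g(1)\ge\Gamma$. By (5),
$$g(1/2)\le g(1)/2\le g(1)-\Gamma/2,$$
so a suitable $t$ exists. The function $g$ is piecewise linear with at most $K$ breakpoints. We find $t$ in $O(L\log L)$ operations by sorting them, searching among them, and solving one linear equation.

*The number of steps.* Let $\Psi=\|F(y)^+\|_2$, so that $R^2\le\Psi^2\le NR^2$. By (5), item 2 lowers the excesses in $T$ and raises the others, by a total of $\Gamma/2$ on each side.

A decrease by $\xi\le\Gamma/2$ at a node of $T$ reduces $\Psi^2$ by at least $\xi(2\ell+3\Gamma/2)$. An increase by $\xi\le\Gamma/2$ at another node raises $\Psi^2$ by at most $\xi(2\ell+\Gamma/2)$. So $\Psi^2$ falls by at least
$$\Gamma^2/2\ge\Psi^2/(2N^3),$$
and $\Psi$ is multiplied by at most $1-1/(4N^3)$.

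Rounding adds at most $\kappa\le\delta/(8N^3)$ to $\Psi$, and $\Psi\ge\delta$ at the start of the step. A whole step thus multiplies $\Psi$ by at most $1-1/(8N^3)$. Since initially $\Psi\le3MN$, there are at most $J$ steps.

By induction, Lemma 5 applies in each of these steps. We always have $\Delta\le N\Psi\le D$, no coordinate exceeds its value in $y^0$, and a step lowers each coordinate by a factor of at most $2$. At the end, $\Delta(y)\le NR<(M+1)^{-2}$.

*One coordinate is unchanged.* Immediately after a node is lowered, its excess is at least $\Gamma/2\ge\delta/(2N)$. After its last lowering, by (5), it can lose excess only through rounding. The total loss is at most $J\kappa=\delta/(4N)$. So every node that was ever lowered ends with positive excess.

The excesses sum to zero, so some node $v$ was never lowered. Rounding keeps each coordinate between its current value and $y^0_v$, and hence $y_v=y^0_v$.

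There are $J=O(N^3\log L)$ steps, each taking $O(L\log L)$ operations. Every step starts from $y^0$ or from an output of Lemma 5, so all sizes are polynomial. □

**Theorem 1.** *Every connected network has a solution. One can be computed in $O(L^2N^3\log^2L)$ arithmetic operations and comparisons, on numbers of polynomial size.*

*Proof.* Repeat the following round. Orient the edges and construct $\sigma$ for the current network, as in Section 3, and apply Lemma 4.

In outcome 1, Lemma 3 gives $\Delta(y^*)=0$, and we return $y^*$.

In outcome 2, Lemma 3 gives $\Delta(y^0)\le3MN$. Compute $y$ by Lemma 6. We must have $\sigma(y)\ge1$. Otherwise $\sigma(ty)\le1$ for some $t>1$, so $ty\le y^0$, which contradicts $y_v=y^0_v>0$. By Lemma 3,
$$\mu(y)\ge(M+1)^{-2}>\Delta(y).$$
Hence some breakpoint $\theta$ has $|d_\theta(y)|>\Delta(y)$. Remove it by Lemma 2 and begin the next round.

The set of solutions never changes, and every round except the last removes a breakpoint. So there are at most $K+1$ rounds, and the last one returns a solution of the original network.

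A round takes $O(N^3+M^2N+LN^3\log^2L)=O(LN^3\log^2L)$ operations. Only the network passes from one round to the next, and its pieces are pieces of the input laws. Therefore the sizes do not accumulate. □

The market network has $N=n+m$ nodes and at most $nm$ edges. It has at most as many breakpoints as the utilities have pieces. Proposition 1 and Theorem 1 give our main result.

**Theorem 2.** *An exact equilibrium of a strongly connected exchange market with piecewise logarithmic utilities can be computed in strongly polynomial time. If the utilities have $P$ pieces in total, the number of operations is*
$$O\bigl((nm+P)^2(n+m)^3\log^2(nm+P+1)\bigr).$$
*In particular, a Fisher market with utilities (1) is solved in $O(n^2m^2(n+m)^3\log^2(n+m))$ operations, for all $n$ and $m$.*

Linear pieces can be added by a perturbation. For this we take each input number to be given as a pair of integers.

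**Theorem 3.** *Suppose Definition 1 also allows pieces on which $u'_{ij}$ is a positive constant, with $u'_{ij}$ still continuous. An exact equilibrium of a strongly connected market can then be computed in strongly polynomial time.*

*Proof.* By the last paragraph of the proof of Proposition 1, it suffices to find $\lambda,p>0$ and an allocation $x$ such that incomes are spent, goods are sold, and each $x_{ij}$ maximizes $\lambda_iu_{ij}(x)-p_jx$.

Such an allocation has $x_{ij}\le q_j$. By concavity, we may therefore replace each nonzero $u_{ij}'$ beyond $q_j+1$ by $a/x$, with $a$ chosen for continuity. We also merge adjacent linear pieces.

The pairs $(\rho,x)$ for which $x$ maximizes $\rho u_{ij}(x)-x$ now form a polygonal curve. A linear piece gives a vertical segment from $(\theta,x_1)$ to $(\theta,x_2)$. It is followed by a segment of a line $x=a\rho-\epsilon$.

Let $U$ be the product of $1+|r|+|s|$ over all input numbers $r/s$. Call a quantity *moderate* if it is bounded by $U$ to a fixed polynomial power in $n+m+P$. Such bounds have polynomial size and can be computed with polynomially many multiplications.

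*Perturbation.* Take a small $\tau>0$, less than the horizontal length of every sloping segment. Tilt each vertical segment so that it joins $(\theta,x_1)$ to the point of the next segment with $\rho=\theta+\tau$. The tilted segment lies on $x=a'\rho-\epsilon'$, where
$$a'=a+(x_2-x_1)/\tau>0,\qquad\epsilon'=a'\theta-x_1\ge\epsilon\ge0 .$$
So the perturbed market is piecewise logarithmic. Solve it by Theorem 2, and scale its solution $y=(\lambda,p)$ so that the least coordinate is $1$.

All coordinates of $y$ are moderate, independently of $\tau\le1$. Indeed, on an arc $i\to j$ of the market graph, $x_{ij}\le q_j$ gives $\lambda_i/p_j\le1/u'_{ij}(q_j)+\tau$. On an arc $j\to i$ we have
$$\omega_{ij}p_j\le\sum_kp_kx_{ik}\le\lambda_i\sum_ka^{\rm last}_{ik},$$
where $a^{\rm last}_{ik}$ is the slope of the last segment. The second inequality holds because $X_{ik}(\rho)/\rho$ is nondecreasing. Strong connectivity now bounds all ratios between coordinates.

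For each pair $(i,j)$, choose the original segment corresponding to a perturbed segment that contains $(\lambda_i/p_j,x_{ij})$. Let $\Sigma$ be the following linear system in $\lambda$, $p$ and the payments $f_{ij}$:

- $\lambda,p\ge1$;
- each point $(\lambda_i/p_j,f_{ij}/p_j)$ lies on its chosen segment, with the conditions multiplied through by $p_j$;
- $\sum_jf_{ij}=p\cdot\omega_i$ for all $i$, and $\sum_if_{ij}=p_jq_j$ for all $j$.

The coefficients of $\Sigma$ do not involve $\tau$. The perturbed equilibrium violates each constraint by at most $\tau$ times a moderate quantity.

If $\Sigma$ were infeasible, Farkas' lemma and Cramer's rule would give moderate multipliers that combine its constraints into $0\le-1$. Every point would then violate some constraint by at least the inverse of a moderate quantity. Hence $\tau=U^{-\mathrm{poly}(n+m+P)}$, for a fixed large enough polynomial, makes $\Sigma$ feasible. Any solution of $\Sigma$ gives an equilibrium.

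*Solving $\Sigma$.* Call an edge *rigid* if its chosen segment is vertical. On any other edge, $\Sigma$ prescribes a linear law and bounds on $\lambda_i/p_j$. The rigid edges determine $y$ up to one factor on each connected component that they form.

Contract these components and add up the balance equations within each. The result is a network with linear laws in the factors, and it has a positive solution because $\Sigma$ is feasible. By the argument for (b) in Lemma 3, any arc between two strong components of its rate graph would carry zero flow at this solution. So there is no such arc. The stationary distributions therefore determine $y$ up to one factor on each strong component, and the edges between strong components have zero laws.

Apart from $y\ge1$, the constraints inside a strong component are invariant under scaling that component. The constraints between components only bound ratios of their factors. We find feasible factors by the Bellman–Ford algorithm and scale up so that $y\ge1$.

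On each strong component, this $y$ is a multiple of the corresponding part of a solution of $\Sigma$. So suitable payments on the rigid edges exist. They are found by one feasible flow computation with lower and upper bounds. All these steps are strongly polynomial. □

## 5 Conclusion and Discussion

We have removed the bound on the number of buyers or goods from the theorem of [3], and made the number of operations independent of the data. The same algorithm applies to strongly connected exchange markets with piecewise logarithmic utilities. Theorem 3 places logarithmic, Cobb–Douglas and linear utilities, and their mixtures, in one strongly polynomial class.

The conditions $\epsilon\ge0$ and continuity of $u'_{ij}$ ensure that the payment for a good does not increase with its price when $\lambda_i$ is fixed. Lemma 1 depends on this. Some restriction of this kind is to be expected, since the Fisher problem is PPAD-hard for separable piecewise linear concave utilities, whose derivatives jump [4].

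We leave open whether the method extends to non-separable gross substitutes with piecewise linear payments. It would also be interesting to remove many breakpoints in one round, which could lower the running time considerably.
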